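# Information flow and the thermodynamic cost of long-range order in two-dimensional Langevin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driven systems can break a continuous symmetry in two dimensions. We determine how much information flow and dissipation this requires for overdamped Langevin phases on the square lattice at temperature $T$, coupled to arbitrary hidden variables. The learning rate matrix is the non-equilibrium correction to the stiffness in the Bogoliubov inequality. For real-valued phases with mean stiffness at most $J$, we obtain the exact trade-off between width, information flow and entropy production in the thermodynamic limit. The least entropy production per site at mean-square width $w$ behaves as $(512e^2/\pi)Je^{-8\pi Jw/T}$ for large $w$. We then consider angles or real phases with finite-range, shift-invariant forces that have bounded first and second derivatives and may be non-reciprocal. If the pointwise stiffness is at most $J$ and $T\le4\pi J$, the order parameter and the entropy production per site obey $m^2\le C\sigma^\gamma$ in the same limit, for every $\gamma<T/(8\pi J)$. Finite-range linear dynamics with two hidden fields approach the first bound and show that this exponent is optimal for real phases. A power-law bound also holds for flocks of bounded local density.

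**Keywords:** stochastic thermodynamics, learning rate, Mermin–Wagner theorem

## 1. Introduction

Thermal fluctuations prevent a two-dimensional equilibrium system with short-range interactions from breaking a continuous symmetry [1–3]. Driven systems escape this conclusion: flocks order in the plane [4, 5], and so do sheared magnets [6]. Tasaki proved that aligning hard-core particles cannot order in equilibrium, so mobility alone is not the cause [7]. A non-equilibrium version of the Hohenberg–Mermin–Wagner theorem is a stated goal of the field [8].

Entropy production has been calculated for particular flocking models [9, 10]. There are also bounds on the cost of maintaining a prescribed state [11, 12], and on the coherence of translation-invariant linear feedback networks [13]. To our knowledge, the dissipation needed for a given amount of order has not been determined.

Matsumoto, Sasa and Dechant [14] extended the learning rates [15, 16] of a Langevin system to a matrix, which gives the information flow along any direction in configuration space. They derived a trade-off between learning rate and dissipation. They also showed that the learning rates of a linear system vanish along its principal components, and asked what this property means for nonlinear systems.

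In a homogeneous medium, the principal components are the Fourier modes. Our starting point is that their learning rates are precisely the term by which the Bogoliubov inequality changes out of equilibrium. If they vanish, the Mermin–Wagner theorem survives, however large the dissipation.

We obtain two main results. The first concerns real-valued phases with mean stiffness at most $J$. It gives the exact boundary of the attainable values of mean-square width $w$, information flow and entropy production per site $\sigma$. In particular,

$$
\inf\sigma\simeq\frac{512e^2}{\pi}\,J\,e^{-8\pi Jw/T}\qquad(w\to\infty).\tag{1}
$$

The second also covers angles. For finite-range, shift-invariant forces with bounded first and second derivatives and pointwise stiffness at most $J$, the order parameter of $N$ phases satisfies

$$
m^2\le C\left(\sigma+N^{-1}\right)^\gamma\qquad\text{for every }\ 0<\gamma<\min\left\{\frac{T}{8\pi J},\frac12\right\}.\tag{2}
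$$

This is a counterpart of the McBryan–Spencer bound [17] that requires neither a Hamiltonian nor knowledge of the steady state. For real phases with hidden variables and $T\le4\pi J$, the exponent cannot be raised.

Section 2 fixes the setting. Section 3 relates order to learning rates and states the exact trade-off, and Section 4 proves (2). Section 5 constructs the optimal dynamics and treats flocks. Three technical derivations are placed in the appendices.

## 2. Setup and definitions

### 2.1. Overdamped Langevin equation with hidden variables

A phase $\theta_x$ sits on each site of a periodic square lattice with side $n$ and $N=n^2$ sites. It obeys

$$
\dot\theta_x=F_x(\boldsymbol\theta,z)+\sqrt{2T}\,\xi_x,\tag{3}
$$

where the $\xi_x$ are independent unit white noises. The phases are either angles or real numbers, such as heights or displacements. In the real case, states related by a global shift through $2\pi$ may be identified, so that a symmetric dynamics has a normalizable steady state.

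The variable $z$ collects all other degrees of freedom, for example a controller. The pair $(\boldsymbol\theta,z)$ is Markovian, and the noise acting on $z$ is independent of $\boldsymbol\xi$. Otherwise the dynamics of $z$ is arbitrary. It need not be local or symmetric.

Let $p(\boldsymbol\theta,z)>0$ be a steady-state density with respect to $d\boldsymbol\theta$ and some measure in $z$. We write $\partial_x=\partial/\partial\theta_x$ and define the score and the local mean velocity by

$$
s_x=\partial_x\ln p,\qquad \nu_x=F_x-Ts_x .
$$

Throughout, $p$ and $\boldsymbol F$ are $C^1$ in $\boldsymbol\theta$, the functions $F_x$ and $s_x$ are square integrable, and $\partial_yF_x$ is integrable. Then

$$
\langle\partial_yf\rangle=-\langle fs_y\rangle\tag{4}
$$

for every square-integrable $f$ that is $C^1$ in $\boldsymbol\theta$ and has integrable $\partial_yf$.

Suppose that the phase differences are real with finite second moments. Itô's formula, stationarity and (4) then give

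$$
\langle\boldsymbol\nu\cdot\nabla_\theta f\rangle=0\tag{5}
$$

for every quadratic function $f$ of these differences.

### 2.2. Entropy production rate, learning rate matrix and stiffness

The partial entropy production rate of the phases, per site, is

$$
\sigma=\frac1{NT}\sum_x\langle\nu_x^2\rangle .
$$

The total rate per site, $\sigma^{\rm tot}$, includes a further non-negative contribution from $z$ [16, 18]. Lower bounds on $\sigma$ therefore apply to $\sigma^{\rm tot}$.

The phase block of the learning rate matrix [14], the Fisher information matrix and the mean stiffness matrix are

$$
L_{xy}=\langle\nu_xs_y\rangle,\qquad \mathcal I_{xy}=\langle s_xs_y\rangle,\qquad K_{xy}=-\langle\partial_yF_x\rangle .
$$

Taking $f=F_x$ in (4) yields

$$
T\boldsymbol{\mathcal I}=\boldsymbol K-\boldsymbol L .\tag{6}
$$

For a vector $\boldsymbol a$ and a matrix $\boldsymbol A$, put

$$
\hat a_k=\frac1{\sqrt N}\sum_xe^{-ik\cdot x}a_x,\qquad A(k)=\frac1N\sum_{x,y}A_{xy}\cos k\cdot(x-y).
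$$

For random variables we use the real inner product $(a,b)=\mathrm{Re}\langle a\bar b\rangle$ and its norm. Thus $\mathcal I(k)=\|\hat s_k\|^2$, and $\sigma=N^{-1}\sum_k\sigma(k)$ with $\sigma(k)=\|\hat\nu_k\|^2/T$.

The quantity $l(k):=L(k)=(\hat\nu_k,\hat s_k)$ is the mean learning rate of the cosine and sine amplitudes at wavevector $k$. In a translation-invariant state, the $l(k)$ are the eigenvalues of the symmetric part of $\boldsymbol L$. We do not assume translation invariance. With $[a]_+=\max\{a,0\}$, the information flowing out of the Fourier modes, per site and unit time, is

$$
\Phi=\frac1N\sum_{k\ne0}[-l(k)]_+ .
$$

Let $\omega(k)=4-2\cos k_1-2\cos k_2$ be the symbol of $-\Delta$, where $\Delta$ is the lattice Laplacian. We say that the *mean stiffness is at most* $J>0$ if

$$
K(k)\le J\omega(k)\qquad\text{for all }k\neq0.\tag{7}
$$

This condition is where symmetry and short range enter. If $\boldsymbol F$ is unchanged by a common shift of the phases at fixed $z$, then

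$$
K(k)=\frac1N\sum_{x\ne y}\langle\partial_yF_x\rangle\,[1-\cos k\cdot(x-y)] .
$$

Hence (7) holds for nearest-neighbour forces with $\partial_yF_x\le J$ for $y\neq x$, reciprocal or not. It holds with some $J$ for all bounded couplings of finite range.

### 2.3. Measures of order

The order parameter $m\ge0$ is defined by

$$
m^2=\langle|M|^2\rangle,\qquad M=\frac1N\sum_xe^{i\theta_x}.
$$

Long-range order means that $m$ stays bounded away from zero as $n\to\infty$. For real phases we also use the mean-square width

$$
W^2=\frac1{2N^2}\sum_{x,y}\langle(\theta_x-\theta_y)^2\rangle=\frac1N\sum_{k\ne0}S(k),\qquad S(k)=\|\hat\theta_k\|^2 .
$$

When the phase differences are centred Gaussian variables, Jensen's inequality gives

$$
m^2\ge e^{-W^2}.\tag{8}
$$

Below, $\int_k$ denotes the average over $k\in[-\pi,\pi]^2$.

## 3. Learning rates and long-range order

### 3.1. Order requires an extensive information flow

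We first run Mermin's classical argument [3] with (6) in place of the Gibbs distribution.

**Proposition 1.** *Consider steady states, with angular or real phases, that satisfy (7) along a sequence $n\to\infty$.*

*(a) If $-l(k)\le C\omega(k)$ for all $k\neq0$, with $C$ independent of $n$, then $m\to0$.*

*(b) If $m\ge m_0>0$ along the sequence, then*

$$
\liminf\Phi\ge\frac J{2\pi}\exp\left(-\frac{32\pi J}{Tm_0^2}\right).
$$

*Proof.* Let $O_x=\mathrm{Im}(e^{i\theta_x}\bar M)$. By (4),

$$
-(\hat O_k,\hat s_k)=m^2-c_k,\qquad c_k=\frac1{N^2}\sum_{x,y}\langle\cos(\theta_x-\theta_y)\rangle\cos k\cdot(x-y).
$$

The $c_k$ are non-negative, they sum to one, and $c_0=m^2$. For $m>0$, the set $E=\{k:c_k>m^2/2\}$ therefore contains $0$ and has at most $2/m^2$ elements.

Outside $E$, the Cauchy–Schwarz inequality gives $\|\hat O_k\|^2\,\mathcal I(k)\ge m^4/4$. Since $N^{-1}\sum_k\|\hat O_k\|^2\le m^2$, equation (6) yields

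$$
\frac1N\sum_{k\notin E}\frac T{K(k)-l(k)}\le\frac4{m^2}.\tag{9}
$$

For (a), suppose that $m\ge m_0>0$ along a subsequence. Then (9) implies $\int_k[(J+C)\omega+\mu]^{-1}\le4/(Tm_0^2)$ for all $\mu>0$. This is impossible, because the integral diverges as $\mu\to0$.

For (b), we use

$$
\frac1{K-l}\ge\frac1{J\omega+\mu}-\frac{[-l]_+}{\mu^2}.
$$

This follows from (7) if $-l\le\mu$, and otherwise the right-hand side is negative. Since $\omega(k)\le|k|^2$, (9) gives

$$
\frac{\liminf\Phi}{\mu^2}\ge\frac1{4\pi J}\ln\frac{\pi^2J}\mu-\frac4{Tm_0^2}.
$$

Choose $\mu=J\exp[-16\pi J/(Tm_0^2)]$ and use $\ln\pi>1$. ∎

In a translation-invariant linear system without hidden variables, $l(k)=0$ by the principal component result of [14]. Proposition 1 gives that property a meaning for nonlinear systems: under (7), a homogeneous planar system can order only if the property fails.

### 3.2. Exact trade-off relation for the width

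For $\mu>0$ define

$$
\mathcal W(\mu)=\int_k\frac T{\max\{J\omega,\mu\}},\qquad\mathcal G(\mu)=\int_k[\mu-J\omega]_+ .
$$

The function $\mathcal W$ decreases continuously and strictly from $\infty$ to $0$. We may thus define $G(w)=\mathcal G(\mu)$, where $\mathcal W(\mu)=w$. Our first main result is the following.

**Theorem 1.** *Let $w,\Phi_0,\sigma_0>0$, and consider real phases.*

*(a) Suppose that a sequence of steady states with $n\to\infty$ satisfies (7) and*

$$
\limsup W^2\le w,\qquad\limsup\Phi\le\Phi_0,\qquad\limsup\sigma\le\sigma_0 .\tag{10}
$$

*Then*

$$
G(w)\le\max_{0\le t\le\Phi_0}\left(t-\frac{t^2}{\sigma_0}\right).\tag{11}
$$

*Moreover, (7) and $\limsup W^2\le w$ alone imply $\liminf\Phi\ge G(w)$ and $\liminf\sigma\ge4G(w)$.*

*(b) Conversely, suppose that (11) holds strictly. Then there is a linear, shift-symmetric, finite-range dynamics with two hidden fields that satisfies (7) and (10) along $n=2,4,8,\dots$, even with $\sigma^{\rm tot}$ in place of $\sigma$. Its couplings are bounded and do not depend on $n$.*

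The infimum of the entropy production at width $w$ is therefore $4G(w)$. Appendix C shows that it has the asymptotic form (1). We prove (a) here and (b) in Section 5.2.

*Proof of (a).* For $k\ne0$, equations (4) and (5) give $(\hat\theta_k,\hat s_k)=-1$ and $(\hat\theta_k,\hat\nu_k)=0$. Bessel's inequality for the orthogonal pair $\hat\theta_k,\hat\nu_k$ reads

$$
\mathcal I(k)\ge\frac1{S(k)}+\frac{l(k)^2}{T\sigma(k)},
$$

where $0/0$ is read as $0$. This is a Fourier-mode form of the refined trade-off relation in [14], combined with the Cramér–Rao inequality. By (6), it becomes a non-equilibrium Bogoliubov inequality,

$$
\frac T{S(k)}\le K(k)-l(k)-\frac{l(k)^2}{\sigma(k)} .\tag{12}
$$

Put $g_k=[T/S(k)-J\omega(k)]_+$ and $\bar g=N^{-1}\sum_{k\ne0}g_k$. Wherever $g_k>0$, (7) and (12) show that $l(k)<0$ and $g_k\le|l(k)|-l(k)^2/\sigma(k)$. Summing over these modes and applying the Cauchy–Schwarz inequality, we obtain

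$$
\bar g\le t-\frac{t^2}\sigma,\qquad t=\frac1N\sum_{k:\,g_k>0}|l(k)|\le\Phi .\tag{13}
$$

A lower bound on $\bar g$ follows by water-filling [19]. For $\lambda,\mu>0$, minimization over $g\ge0$ shows that

$$
\frac1{\lambda+g}+\frac g{\mu^2}\ge\frac1{\max\{\lambda,\mu\}}+\frac{[\mu-\lambda]_+}{\mu^2}.
$$

Take $\lambda=J\omega(k)$ and $g=g_k$, so that $S(k)/T\ge1/(\lambda+g)$. Summation over $k\ne0$ gives

$$
\frac{W^2}T+\frac{\bar g}{\mu^2}\ge\frac{\mathcal W(\mu)}T+\frac{\mathcal G(\mu)}{\mu^2}+o(1)\qquad(n\to\infty).
$$

Choosing $\mathcal W(\mu)=w$ yields $\liminf\bar g\ge G(w)$. Together with (13), this proves (11). The last assertion follows because (13) implies $\bar g\le\min\{\Phi,\sigma/4\}$. ∎

## 4. Order parameter and dissipation

### 4.1. Power-law bound

The width is undefined for angles, and for non-Gaussian real phases a large width does not force $m$ to be small. Our second main result bounds $m$ directly. We assume the following for all $\boldsymbol\theta$ and $z$.

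- **(H1)** $F_x(\boldsymbol\theta+c\boldsymbol1,z)=F_x(\boldsymbol\theta,z)$ for all real $c$.
- **(H2)** $|\partial_yF_x|\le\bar J(y-x)$ for $y\ne x$, where $\bar J(e)=0$ for $|e|>R$.
- **(H3)** $\boldsymbol F$ is $C^2$ in $\boldsymbol\theta$, and $|\partial_y\partial_{y'}F_x|\le B$.

In this section $J$ denotes the *pointwise stiffness*

$$
J=\frac14\sum_e\bar J(e)|e|^2>0 .
$$

For the nearest-neighbour XY model this is the usual coupling constant.

**Theorem 2.** *(a) Assume (H1)–(H3), with angular or real phases. For every $0<\gamma<\min\{T/(8\pi J),1/2\}$ there is a constant $C$, depending only on $\gamma,T,\bar J$ and $B$, such that*

$$
m^2\le C\left(\sigma+N^{-1}\right)^\gamma .
$$

*(b) Let $\bar J=J$ on nearest neighbours and $\bar J=0$ otherwise. There is $c>0$ with the following property. For every small $\sigma_0>0$, a dynamics of the type in Theorem 1(b) satisfies (H1)–(H3) with $B=0$ and*

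$$
\limsup\sigma^{\rm tot}\le\sigma_0,\qquad\liminf m^2\ge c\,\sigma_0^{T/(8\pi J)} .
$$

Thus the exponent $T/(8\pi J)$ is optimal in this class whenever $T\le4\pi J$. Part (b) is proved in Section 5.2.

As in equilibrium proofs [20, 21], we twist the phases on successive annuli, using the logarithmic profile of [17]. There is no Gibbs weight here to condition on or to continue analytically. We replace it by an integration by parts in the spirit of Stein's method [22], with a multiplier chosen to shrink the modulus of the observable.

### 4.2. Contraction on one annulus

Rescale time so that $T=1$. For a profile $\boldsymbol\phi$ with $0\le\phi_y\le1$, write

$$
\partial_\phi=\sum_y\phi_y\partial_y,\qquad F_\phi=\sum_y\phi_yF_y,\qquad\nu_\phi=\sum_y\phi_y\nu_y .
$$

Then $\partial_\phi\ln p=F_\phi-\nu_\phi$. By (H1), $\sum_{y'}\partial_{y'}F_y=0$, and hence

$$
-\partial_\phi F_\phi=\sum_{y,y'}(\partial_{y'}F_y)\,\phi_y(\phi_y-\phi_{y'})=\kappa+\zeta,
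$$

where

$$
\kappa=\frac12\sum_{y,y'}(\partial_{y'}F_y)(\phi_y-\phi_{y'})^2,\qquad\zeta=\frac14\sum_{y,y'}\Omega_{yy'}(\phi_y^2-\phi_{y'}^2).
$$

Here $\Omega_{yy'}=\partial_{y'}F_y-\partial_yF_{y'}$ measures non-reciprocity. It is controlled by the dissipation (see Appendix A):

$$
\frac1N\sum_{y,y'}\langle\Omega_{yy'}^2\rangle\le C\sqrt\sigma\qquad\text{for }\sigma\le1 .\tag{14}
$$

**Lemma 1.** *Let $0<\epsilon<1$ and $\beta=\epsilon/(2-\epsilon)$, and define*

$$
Q=(1-\epsilon)\frac{1+i\beta F_\phi}{1-i\beta F_\phi}+\frac{\epsilon\beta\kappa}{(1-i\beta F_\phi)^2}.
$$

*Then*

$$
|Q|\le1-\epsilon+\epsilon\beta|\kappa| .\tag{15}
$$

*If $f$ is $C^1$ in $\boldsymbol\theta$, bounded together with its first derivatives, and satisfies $\partial_\phi f=if$, then*

$$
\left|\langle\bar Mf\rangle-\langle\bar MQf\rangle\right|\le\sup|f|\,\Big(m\|\nu_\phi\|+m\|\zeta\|+\frac1N\sum_y\phi_y\Big).\tag{16}
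$$

*Proof.* Inequality (15) holds because $F_\phi$ is real. Let $\psi=i\epsilon/(1-i\beta F_\phi)$. Since $\epsilon-\beta=(1-\epsilon)\beta$, we have

$$
1+(i+F_\phi)\psi=(1-\epsilon)\frac{1+i\beta F_\phi}{1-i\beta F_\phi},\qquad\partial_\phi\psi=\frac{\epsilon\beta(\kappa+\zeta)}{(1-i\beta F_\phi)^2}.
$$

By (4),

$$
\big\langle\partial_\phi(\bar Mf\psi)+\bar Mf\psi\,(F_\phi-\nu_\phi)\big\rangle=0.
$$

Adding this to $\langle\bar Mf\rangle$ gives

$$
\langle\bar Mf\rangle=\langle\bar MQf\rangle-\langle\bar Mf\psi\nu_\phi\rangle+\left\langle\frac{\epsilon\beta\,\bar Mf\zeta}{(1-i\beta F_\phi)^2}\right\rangle+\langle f\psi\,\partial_\phi\bar M\rangle .
$$

Now use $|\psi|\le1$, $\epsilon\beta\le1$, $\|M\|=m$ and $|\partial_\phi\bar M|\le N^{-1}\sum_y\phi_y$. ∎

### 4.3. Summation over scales

*Proof of Theorem 2(a).* Put $\alpha=2\gamma$, so that $\alpha<1/(4\pi J)$ and $\alpha<1$.

**Choice of profiles.** For small $\delta>0$, set $\epsilon=\delta/(2\pi J)$ and $q=e^{\delta+\delta^2}$. Then

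$$
1-\epsilon+\beta(1+\delta)=1-\frac\delta{4\pi J}+O(\delta^2),\qquad q^{-\alpha}=1-\alpha\delta+O(\delta^2).
$$

Fix $\delta$ so small that $\epsilon<1$ and the first quantity is at most the second.

Let $\varphi(\boldsymbol r)$ equal $1$ for $|\boldsymbol r|\le1$, equal $1-\delta^{-1}\ln|\boldsymbol r|$ for $1\le|\boldsymbol r|\le e^\delta$, and vanish elsewhere in the plane. This function is radial, Lipschitz and piecewise smooth. For $\phi_y=\varphi((y-x)/r)$ on $\mathbb Z^2$, convergence of Riemann sums gives, as $r\to\infty$,

$$
\frac12\sum_{y,y'}\bar J(y'-y)(\phi_y-\phi_{y'})^2\longrightarrow\frac12\sum_e\bar J(e)\int(e\cdot\nabla\varphi)^2\,d^2r=\frac{2\pi J}\delta=\frac1\epsilon .
$$

Choose $r_0\ge3$ such that, for all $r\ge r_0$, the left-hand side is at most $(1+\delta)/\epsilon$ and $e^\delta r+2R\le qr$. By (H2) and (15), these profiles satisfy

$$
|Q|\le q^{-\alpha}.\tag{17}
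$$

Let $\ell=(\sigma+N^{-1})^{-1/4}$. If $\ell<r_0$, the claim follows from $m\le1$. Otherwise $\sigma\le1$, and we let $j_*$ be the largest integer for which $r_j:=r_0q^j$ is at most $\ell$. Since $3\le\ell\le\sqrt n$, discs of these radii fit in the torus.

**Iteration.** Fix a centre $x$. Let $\boldsymbol\phi^j$ be the profile with radius $r_j$, and let $Q_j$ and $\zeta_j$ be the associated functions. Define

$$
f_0=e^{i\theta_x},\qquad f_{j+1}=Q_jf_j\qquad(0\le j<j_*).
$$

By (H1) and (H2), $Q_j$ depends only on $z$ and on phase differences within distance $r_{j+1}$ of $x$. Every later profile equals $1$ on this disc, so $\partial_{\phi^{j'}}Q_j=0$ for $j'>j$. Consequently $\partial_{\phi^j}f_j=if_j$, and Lemma 1 applies at every step. By (17),

$$
|f_j|\le q^{-\alpha j}\le Cr_j^{-\alpha}.
$$

**Averaging over the centre.** The profile $\boldsymbol\phi^j$ is supported on at most $Cr_j^2$ sites, and each site lies in the support for at most $Cr_j^2$ centres. The Cauchy–Schwarz inequality therefore gives

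$$
\frac1N\sum_x\|\nu_{\phi^j}\|^2\le Cr_j^4\sigma\le C(r_j/\ell)^4 .\tag{18}
$$

The sum defining $\zeta_j$ has at most $Cr_j^2$ nonzero terms, with coefficients at most $C/r_j$. In the same way, using (14),

$$
\frac1N\sum_x\|\zeta_j\|^2\le Cr_j^2\sqrt\sigma\le C(r_j/\ell)^2 .\tag{19}
$$

The average of $\langle\bar Mf_0\rangle$ over $x$ equals $m^2$, while $|\langle\bar Mf_{j_*}\rangle|\le Cm\ell^{-\alpha}$. Summing (16) over $j$ and using $N^{-1}\le\ell^{-4}$, we obtain

$$
m^2\le Cm\ell^{-\alpha}+C\sum_{j<j_*}r_j^{-\alpha}\left(m\frac{r_j^2}{\ell^2}+m\frac{r_j}\ell+\frac{r_j^2}{\ell^4}\right).
$$

Because $\alpha<1$, each geometric sum is bounded by a constant times its last term. Hence $m^2\le Cm\ell^{-\alpha}+C\ell^{-2\alpha}$, which implies

$$
m^2\le C\ell^{-2\alpha}=C(\sigma+N^{-1})^\gamma.\qquad∎
$$

Neither this proof nor Appendix A uses stationarity. Theorem 2(a) therefore also holds at each instant for a time-dependent state with the regularity of Section 2.1.

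## 5. Examples

### 5.1. Layered non-reciprocal lattice

We first show that nearest-neighbour forces can sustain order at arbitrarily small dissipation, without hidden variables. Uniform shear is known to stabilize order [6, 8], but its velocity grows with the system size. We use a bounded layered flow instead, following the ideas of [23] and the lacunary shear flows of [24].

Let $n$ and $\ell\ge4$ be powers of two. For a row $0\le x_2<n$ with binary digits $d_j(x_2)\in\{0,1\}$, define

$$
v(x_2)=\sum_{j:\,2^j\ge\ell}\frac{d_j(x_2)}{\sqrt{2^j\ell}},\qquad(\boldsymbol A\boldsymbol\theta)_x=v(x_2)\frac{\theta_{x+e_1}-\theta_{x-e_1}}2 .
$$

Then $0\le v\le4/\ell$, the matrix $\boldsymbol A$ is skew-symmetric, and $\boldsymbol A\boldsymbol1=0$. Consider real phases with

$$
\dot{\boldsymbol\theta}=J(\Delta-\boldsymbol A)\boldsymbol\theta+\sqrt{2T}\,\boldsymbol\xi .\tag{20}
$$

**Proposition 2.** *The steady state of (20) has $K(k)=J\omega(k)$ and $\sigma\le16J/\ell^2$. With an absolute constant $C$,*

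$$
\limsup_{n\to\infty}W^2\le\frac TJ\left(\frac{\ln\ell}{2\pi}+C\right).\tag{21}
$$

*Proof.* The skew-symmetric part does not contribute to $K(k)$. Rescale to $J=T=1$. The steady state is Gaussian in the phase differences, so $\boldsymbol s$ and $\Delta\boldsymbol\theta$ are gradients of quadratic functions. By (5), $N\sigma=-\langle\boldsymbol\nu\cdot\boldsymbol A\boldsymbol\theta\rangle$, and the Cauchy–Schwarz inequality gives

$$
N\sigma\le\langle|\boldsymbol A\boldsymbol\theta|^2\rangle\le\frac{16}{\ell^2}\langle-\boldsymbol\theta\cdot\Delta\boldsymbol\theta\rangle .
$$

Stationarity of $\sum_{k\ne0}|\hat\theta_k|^2$ shows that the last expectation is $N-1$. Inequality (21) is derived in Appendix B. ∎

By (8), this model has long-range order for every $\ell$. There is thus no positive dissipation threshold for order.

### 5.2. Optimal feedback

We couple the phases to a controller field $\boldsymbol h$ and a reference field $\boldsymbol u$:

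$$
\begin{aligned}
\dot{\boldsymbol\theta}&=J\Delta\boldsymbol\theta-a\boldsymbol h+\sqrt{2T}\,\boldsymbol\xi,\\
\dot{\boldsymbol h}&=b(\boldsymbol\theta-\boldsymbol u)-\Gamma P(-\Delta)\boldsymbol h+\sqrt{2T}\,\boldsymbol\xi',\\
\dot{\boldsymbol u}&=\ell J(\Delta-\boldsymbol A)\boldsymbol u+\sqrt{2T}\,\boldsymbol\xi'' .
\end{aligned}\tag{22}
$$

The noises are independent, $P$ is a polynomial that is positive on $[0,8]$, and

$$
a=\sqrt{\Gamma/\tau},\qquad b=\sqrt{\Gamma\tau},\qquad\Gamma,\tau>0.
$$

This dynamics has finite range and is invariant under a common shift of $\boldsymbol\theta$ and $\boldsymbol u$. With $z=(\boldsymbol h,\boldsymbol u)$, the force on the phases satisfies (7) and (H1)–(H3), with nearest-neighbour coupling $J$ and $B=0$.

*Proof of Theorem 1(b).* The three $k=0$ modes form a closed system, independent of the other modes. In it, $(\hat\theta_0-\hat u_0,\hat h_0)$ is a stable linear process whose coefficients do not depend on $n$. These modes contribute $O(1/N)$ to $\sigma^{\rm tot}$ and nothing to $W^2$ or $\Phi$. We omit them below.

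**Step 1: a perfect reference.** Set $\boldsymbol u=0$. Each real Fourier mode of $(\boldsymbol\theta,\boldsymbol h)$ is then a non-reciprocal pair of the kind studied in [14], with drift matrix

$$
\begin{pmatrix}\lambda&a\\-b&\Lambda\end{pmatrix},\qquad\lambda=J\omega(k),\qquad\Lambda=\frac\Gamma g,\qquad g=\frac1{P(\omega(k))} .
$$

Its covariance matrix $T\boldsymbol\Xi$ solves

$$
\lambda\Xi_{11}+a\Xi_{12}=1,\qquad\Lambda\Xi_{22}-b\Xi_{12}=1,\qquad(\lambda+\Lambda)\Xi_{12}+a\Xi_{22}=b\Xi_{11}.
$$

These equations give

$$
\Xi_{11}=\frac1{\lambda+g}\left(1+\frac{g(1+\tau^{-1})}{\lambda+\Lambda}\right).
$$

The total entropy production rate of the pair is

$$
(a+b)(b\Xi_{11}-\Lambda\Xi_{12})=\frac{(a+b)^2}{\lambda+\Lambda}\le\frac{(1+\tau)^2}\tau\,g .\tag{23}
$$

As $\Gamma\to\infty$, uniformly in $k$,

$$
\Xi_{11}\to\frac1{\lambda+g},\qquad\frac1{T\mathcal I(k)}=\Xi_{11}-\frac{\Xi_{12}^2}{\Xi_{22}}\to\frac1{\lambda+(1+\tau)g}.
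$$

By (6), this means

$$
S(k)\to\frac T{J\omega+g},\qquad l(k)\to-(1+\tau)g .\tag{24}
$$

**Step 2: choice of parameters.** Since (11) is strict, there is $t\in(0,\Phi_0]$ with $G_0:=t-t^2/\sigma_0>G(w)$. Set $\tau=t/G_0-1>0$. Then

$$
(1+\tau)G_0=t,\qquad\frac{(1+\tau)^2}\tau G_0=\sigma_0 .
$$

Choose $\mu$ with $\mathcal W(\mu)<w$ and $\mathcal G(\mu)<G_0$. By the Weierstrass theorem, $P$ can approximate $([\mu-J\omega]_++\varepsilon)^{-1}$ uniformly for $\omega\in[0,8]$. Taking $\varepsilon$ small, we can arrange that

$$
g>[\mu-J\omega]_+,\qquad\int_kg<G_0.
$$

By (23) and (24), a sufficiently large $\Gamma$ then makes all three inequalities in (10) strict, with $\sigma^{\rm tot}$ in place of $\sigma$. We fix these parameters.

**Step 3: a fluctuating reference.** The field $\boldsymbol u$ is autonomous. Proposition 2, with stiffness $\ell J$, bounds its width and entropy production per site:

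$$
\limsup W_u^2\le\frac{CT\ln\ell}{J\ell},\qquad\sigma_u\le\frac{16J}\ell .
$$

By linearity, $\boldsymbol X=(\boldsymbol\theta,\boldsymbol h)$ equals $\boldsymbol X^0+\boldsymbol X^1$. Here $\boldsymbol X^0$ is the centred process of Step 1, which is independent of $\boldsymbol u$, and $\boldsymbol X^1$ is the linear response to $\boldsymbol u$.

The drift matrices of Step 1 depend continuously on $k$ and have positive trace and determinant, including at $k=0$. Their semigroups therefore decay exponentially, uniformly in $k$. Minkowski's inequality gives $\langle|\boldsymbol X^1|^2\rangle\le CNW_u^2$, with $C$ independent of $n$ and $\ell$. Hence $W^2$ increases by at most $CW_u^2$.

The total entropy production rate of a stationary isothermal linear system with drift $\boldsymbol F^{\rm tot}$ is

$$
\frac1T\langle|\boldsymbol F^{\rm tot}|^2\rangle+\nabla\cdot\boldsymbol F^{\rm tot}.
$$

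The drift of $\boldsymbol X$ changes by a bounded linear function of $(\boldsymbol X^1,\boldsymbol u)$, which is independent of $\boldsymbol X^0$. Thus $\sigma^{\rm tot}$ increases by at most $\sigma_u+CW_u^2$.

Finally, the covariance of $\boldsymbol X$ conditioned on the present value of $\boldsymbol u$ is at least the covariance of $\boldsymbol X^0$. The matrix $\boldsymbol{\mathcal I}$ is the phase block of its inverse. Hence $\mathcal I(k)$ does not increase, and by (6) neither does $\Phi$.

A sufficiently large $\ell$ therefore preserves (10). ∎

The least dissipation corresponds to $\tau=1$. In that limit the controller acts only on modes with $J\omega<\mu$, and it produces two units of entropy for each unit of information that it removes.

*Proof of Theorem 2(b).* Choose $w$ with $5G(w)=\sigma_0$, and take $\Phi_0=\sigma_0$. The right-hand side of (11) is then $5G(w)/4$, so Theorem 1(b) applies. By (8), the resulting model has $\liminf m^2\ge e^{-w}$. The asymptotic form (1) of $4G(w)$ gives $e^{-w}\ge c\,\sigma_0^{T/(8\pi J)}$ for small $\sigma_0$. ∎

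### 5.3. Flocks

Now let $x$ label $N$ particles on a flat two-dimensional torus. Their headings obey (3), and their positions $\boldsymbol r_x$ belong to $z$. The motion of the positions is arbitrary and may include self-propulsion along the headings. The rate $\sigma$ is the partial entropy production of the headings, per particle.

**Corollary 1.** *Assume (H1) and (H3). Suppose that, for $y\neq x$, $|\partial_yF_x|\le J_0$, and $\partial_yF_x=0$ when the two particles are farther apart than $R$. Suppose also that no disc of radius $R$ contains more than $n_0$ particles. Then*

$$
m^2\le C(\sigma+N^{-1})^\gamma,
$$

*where $\gamma>0$ depends only on $n_0^2J_0/T$, and $C$ only on $n_0,J_0,B$ and $T$.*

*Proof.* Take $R=T=1$. We repeat Section 4.3 with $\delta=1$, $q=5$ and $r_0=1$, evaluating the radial profile at $\mathrm{dist}(\boldsymbol r_y,\boldsymbol r_x)/r_j$. The profiles depend only on $z$, so the integration by parts in Lemma 1 is unchanged.

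A disc of radius $r\ge1$ holds at most $Cn_0r^2$ particles, and $|\phi^j_y-\phi^j_{y'}|\le1/r_j$ for interacting pairs. Hence $|\kappa|\le\kappa_0$, where $\kappa_0$ is an absolute constant times $n_0^2J_0$. With $\epsilon=1/(2+2\kappa_0)$, inequality (15) gives $|Q|\le1-\epsilon/2$. This is (17) with $\alpha\in(0,1)$ defined by $5^{-\alpha}=1-\epsilon/2$.

The same counting bounds hold for every $z$. They give $\sum_y\phi_y^j\le Cr_j^2$, as well as (14), (18) and (19). The summation over scales then yields the claim with $\gamma=\alpha/2$. ∎

Hard cores imply the density condition. Tasaki's theorem [7] says that such a flock must be out of equilibrium to order. Corollary 1 adds that, as $N\to\infty$, the headings must produce entropy at a rate of at least $(m^2/C)^{1/\gamma}$ per particle, whatever the propulsion speed.

## 6. Conclusion

The learning rate matrix measures the departure of a steady state from the identity behind the Mermin–Wagner theorem. At bounded mean stiffness, order in the plane requires an extensive flow of information out of the Fourier modes. For real phases, we found the exact relation between this flow, the dissipation and the width. For local, shift-invariant forces with bounded derivatives, we bounded the order parameter by a power of the entropy production.

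The optimality statements concern real phases, and they use hidden fields that are much faster than the phases. Two questions remain open. Without hidden variables, Theorem 2 and Proposition 2 place the optimal nearest-neighbour exponent between $T/(8\pi J)$ and $T/(4\pi J)$ for $T\le4\pi J$, and we have not closed this gap. For angles, the lower bound on dissipation holds, but vortices may raise the true cost, and we have no matching example.

## Appendix A. Derivation of (14)

We take $T=1$ and write $\Omega=\Omega_{yy'}$. By (H2) and (H3), $\Omega$ and its first derivatives are bounded. Applying (4) to $\Omega F_y$ and $\Omega F_{y'}$ gives

$$
\langle\Omega^2\rangle=\big\langle F_{y'}(\partial_y\Omega+\Omega s_y)-F_y(\partial_{y'}\Omega+\Omega s_{y'})\big\rangle .
$$

Substitute $\boldsymbol F=\boldsymbol\nu+\boldsymbol s$. The terms $\Omega s_ys_{y'}$ cancel. Also,

$$
\langle s_{y'}\partial_y\Omega-s_y\partial_{y'}\Omega\rangle=0 .
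$$

For a mollification of $\Omega$ in $\boldsymbol\theta$ this follows from (4), and dominated convergence removes the mollification. Only the terms containing $\boldsymbol\nu$ remain.

These terms vanish unless $y$ and $y'$ are within distance $R$, and each $y$ has a bounded number of such neighbours. The Cauchy–Schwarz inequality thus gives

$$
\sum_{y,y'}\langle\Omega_{yy'}^2\rangle\le C\Big(\sum_y\|\nu_y\|^2\Big)^{1/2}\Big(\sum_y(1+\|s_y\|^2)\Big)^{1/2}.
$$

By (6), (H1) and (H2), $\|s_y\|^2=K_{yy}-\langle\nu_ys_y\rangle\le C+\|\nu_y\|\|s_y\|$. Hence $\|s_y\|^2\le2C+\|\nu_y\|^2$. The right-hand side above is therefore at most $CN\sqrt{\sigma(1+\sigma)}$, which proves (14).

## Appendix B. Derivation of (21)

We take $J=T=1$. In this appendix, $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

A Fourier transform along the rows splits $-\Delta+\boldsymbol A$ into the operators $\omega_1+H$ on $\mathbb Z_n$, where

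$$
\omega_1=2-2\cos k_1,\qquad H=-\Delta_1+i(\sin k_1)\,v,
$$

and $\Delta_1$ is the one-dimensional Laplacian. A sector $k_1\ne0$ contributes

$$
\frac2N\int_0^\infty e^{-2t\omega_1}\|e^{-tH}\|_{\rm HS}^2\,dt\tag{B.1}
$$

to $W^2$. The sector $k_1=0$ contributes $N^{-1}\sum_{k_2\ne0}(2-2\cos k_2)^{-1}\le1/12$.

**Short wavelengths.** By the Trotter product formula, the entries of $e^{-tH}$ are bounded in modulus by those of $e^{t\Delta_1}$. Hence

$$
\|e^{-tH}\|_{\rm HS}^2\le\mathrm{tr}\,e^{2t\Delta_1}\le1+Cn/\sqrt t .\tag{B.2}
$$

The first inequality bounds (B.1) by its value at $v=0$. As $n\to\infty$, the sectors with $|k_1|>1/\ell$ therefore contribute at most

$$
\int_{1/\ell<|k_1|\le\pi}\frac{dk_1}{2\pi\sqrt{\omega_1(\omega_1+4)}}\le\frac{\ln\ell}{2\pi}+C .
$$

**A resolvent estimate.** For $0<|k_1|\le1/\ell$, let $\rho$ be the smallest power of two with $\rho\ge\ell^{1/3}|\sin k_1|^{-2/3}$. Then $\rho\ge\ell$. For large $n$, we have $2\rho\le n$ in all these sectors. Put

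$$
V=\frac{|\sin k_1|}{\sqrt{\rho\ell}}\ge\rho^{-2}.
$$

We claim that, for all real $\lambda$ and all $f$,

$$
\|f\|\le C\rho^2\|(H-i\lambda)f\| .\tag{B.3}
$$

Write $g=(H-i\lambda)f$ and $U=(\sin k_1)v-\lambda$. Partition $\mathbb Z_n$ into dyadic blocks $\mathcal B$ of length $2\rho$, each with halves $\mathcal B_0$ and $\mathcal B_1$. On $\mathcal B_a$ we have $U=U_a+\tilde U$, where the constants satisfy $|U_1-U_0|=V$ and

$$
\tilde U=\sin k_1\sum_{j:\,\ell\le2^j<\rho}\frac{d_j-1/2}{\sqrt{2^j\ell}} .
$$

The function $\tilde U$ has period $\rho$. The sum of $d_j-1/2$ over any interval has modulus at most $2^{j-1}$, so that of $\tilde U$ has modulus at most $2V\rho$.

On either half, use the tent function $\chi(r)=\min\{r,\rho-1-r\}/\rho$, where $0\le r<\rho$. It satisfies $\sum\chi\ge\rho/8$ and $|\nabla\chi|\le1/\rho$, with $\nabla$ the forward difference.

Let $Z_a=\sum_{\mathcal B_a}\chi U$. Periodicity gives $|Z_1-Z_0|=V\sum\chi$. We can therefore select a half for which

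$$
|Z_a|\ge\frac{V\rho}{16}\ge\frac1{16\rho}.
$$

Summation by parts bounds all partial sums of $\chi\tilde U$ by $CV\rho$. It follows that $|U_a|\sum\chi\le C|Z_a|$, and so all partial sums of $\chi U$ on $\mathcal B_a$ are bounded by $C|Z_a|$. If $r_*$ is the last site of $\mathcal B_a$, another summation by parts gives

$$
\Big|\sum_{\mathcal B_a}\chi Uf-Z_af(r_*)\Big|\le C|Z_a|\sqrt\rho\,\|\nabla f\|_{\mathcal B}.
$$

On the other hand, testing $-\Delta_1f+iUf=g$ against $\chi$ gives

$$
\Big|\sum_{\mathcal B_a}\chi Uf\Big|\le\sqrt\rho\,\|g\|_{\mathcal B}+\rho^{-1/2}\|\nabla f\|_{\mathcal B}.
$$

Thus $|f(r_*)|\le C(\rho^{3/2}\|g\|_{\mathcal B}+\rho^{1/2}\|\nabla f\|_{\mathcal B})$. The same bound holds throughout $\mathcal B$, because $f$ varies there by at most $\sqrt{2\rho}\,\|\nabla f\|_{\mathcal B}$. Squaring and summing over sites and blocks yields

$$
\|f\|^2\le C\rho^4\|g\|^2+C\rho^2\|\nabla f\|^2 .
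$$

Since $\|\nabla f\|^2=\mathrm{Re}\sum\bar fg\le\|f\|\|g\|$, this proves (B.3).

**Long wavelengths.** We use Theorem 1.3 of Wei [24] in the following finite-dimensional form. Suppose that $H+H^\dagger\ge0$, and that $\|(H-i\lambda)f\|\ge\Psi\|f\|$ for all real $\lambda$ and all $f$. Then $\|e^{-tH}\|\le e^{\pi/2-t\Psi}$ for $t\ge0$.

Combining this with (B.2) and (B.3), we find

$$
\|e^{-tH}\|_{\rm HS}^2\le\|e^{-tH/2}\|_{\rm HS}^2\,\|e^{-tH/2}\|^2\le C\left(1+\frac n{\sqrt t}\right)e^{-ct/\rho^2}.
$$

Hence (B.1) is at most $C(\rho^2+n\rho)/n^2\le C\rho/n$. The remaining sectors contribute at most

$$
\frac Cn\sum_{0<|k_1|\le1/\ell}\ell^{1/3}|k_1|^{-2/3}\le C\ell^{1/3}\int_0^{1/\ell}k_1^{-2/3}\,dk_1\le C .
$$

Adding the three contributions proves (21).

## Appendix C. Derivation of (1)

Put $\varepsilon=\mu/J$. The standard expansion of the square-lattice Green function is

$$
\int_k\frac1{\omega+\varepsilon}=\frac1{4\pi}\ln\frac{32}\varepsilon+o(1)\qquad(\varepsilon\to0),
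$$

and the density of states of $\omega$ tends to $1/(4\pi)$ at $\omega=0$.

The function $1/\max\{\omega,\varepsilon\}-1/(\omega+\varepsilon)$ is non-negative, has integral one over $\omega>0$, and is at most $\varepsilon/\omega^2$. Its average over $k$ therefore tends to $1/(4\pi)$. It follows that

$$
\mathcal W(\mu)=\frac T{4\pi J}\left(\ln\frac{32e}\varepsilon+o(1)\right),\qquad\mathcal G(\mu)=\frac{J\varepsilon^2}{8\pi}\,(1+o(1)).
$$

Eliminating $\varepsilon$ gives $4G(w)=(512e^2/\pi)\,Je^{-8\pi Jw/T}(1+o(1))$.
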